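\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}

\title{Complete Self-Normalization and Exponentially Accurate Coverage of Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust optimization (DRO) turns a set of reweightings of a sample into a confidence interval. A divergence ball gives asymptotically exact coverage without estimating anything. Its known higher-order corrections, however, require estimated influence functions and gain only a power of the sample size $n$. We show that for expectations neither limitation is intrinsic. There is one convex set of weights, fixed before the data and the loss function are seen, for which both tail probabilities are within $e^{-cn}$ of their nominal values. This holds uniformly over all distributions of bounded standardized range, including lattice distributions, and the exponential rate is optimal. The same set serves for quantiles and monotone estimating equations. For optimal values of stochastic programs, we prove that no uncertainty set giving root-$n$ bounds can do likewise. If the correction may depend on the functional, exponential accuracy is attainable for all nondegenerate analytic von Mises functionals. The proofs rest on an exchangeable-pair identity, which converts exact coverage into a fixed point equation that can be solved to an order proportional to $n$.
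\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be i.i.d.\ from an unknown $P_0$, and suppose that a confidence interval (CI) of level $1-\alpha$ is wanted for a functional $\psi(P_0)$. Distributionally robust optimization (DRO) takes as endpoints the optimal values $\psi_{\min}$ and $\psi_{\max}$ of
\begin{equation}\label{eq:dro}
\begin{array}{ll}
\max/\min_w & \psi\big(\sum_{i=1}^n w_i\delta_{X_i}\big)\\[2pt]
\text{subject to} & w\in\cU,
\end{array}
\end{equation}
where the uncertainty set $\cU$ consists of probability vectors. The usual choice is a divergence ball around the uniform weights. This choice is \emph{self-normalizing}: a radius determined by $n$ and $\alpha$ gives asymptotically exact coverage for every smooth $\psi$. The property matters for optimization. When $\psi$ is an expected loss that is convex in a decision variable, and $\cU$ does not vary with the decision, the upper confidence bound is convex as well.

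He and Lam \cite{HL} asked how much of this survives at higher order. Assuming a valid Edgeworth expansion, they reduced the coverage error from $O(n^{-1})$ to $O(n^{-3/2})$ by a Bartlett-type adjustment of the radius. Their adjustment uses two influence functions of $\psi$ where the delta method uses three, which they call higher-order self-normalization. Still, the adjusted set must be estimated separately for each $\psi$. Two questions remain. Is any estimation necessary? And how small can the coverage error of DRO be?

We answer both by letting the \emph{shape} of $\cU$ do the correcting. Our main result is a deterministic convex set such that, for expectations,
\begin{equation}\label{eq:goal}
P\big(\psi(P_0)\in[\psi_{\min},\psi_{\max}]\big)=1-\alpha+O(e^{-cn}),
\end{equation}
with the same accuracy in each tail. The only condition is a bound on the range of the loss in units of its standard deviation. We assume neither Cram\'er's condition nor an Edgeworth expansion. The interval has length of order $n^{-1/2}$, and any rate $e^{-o(n)}$ is compatible with first-order equivalence to the delta method.

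Three further results locate the limits of this phenomenon. First, no interval of the form \eqref{eq:dro} improves on the exponential rate, even if $\cU$ depends on the data. Second, complete self-normalization fails for nonlinear functionals in general. An uncertainty set of any kind that gives root-$n$ bounds must miss its one-sided level by order $n^{-1/2}$, either for an expected loss or for its minimum over the decision. Third, this failure comes only from using one set for different functionals. With a correction tailored to $\psi$, exponential accuracy holds for general analytic functionals, including analytic versions of all three model classes treated in \cite{HL}.

Inverting an Edgeworth expansion term by term gives little control over the constants, so we take another route. Conditional coverage is a function of both the true and the empirical distribution. An exchangeable-pair identity removes the true distribution from such a function while almost preserving its expectation. Exact coverage then becomes a fixed point equation that involves the empirical distribution alone. We solve it by contraction in an algebra that carries order $n$ correction terms at once. Finally, we show that on all typical samples the solution is the support function of a convex set.

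These are results about what is attainable. Our constants are not practical, and we do not give an efficient algorithm for the resulting set.

Section \ref{sec:lit} discusses earlier work. Section \ref{sec:main} states the main theorem, Section \ref{sec:lower} its optimality, and Section \ref{sec:nonlinear} the results for nonlinear functionals. Section \ref{sec:cal} develops the calibration method, which Sections \ref{sec:set} and \ref{sec:general} apply. The Appendix contains the remaining proofs.

\section{Literature Review}\label{sec:lit}

\subsection{Distributionally Robust Optimization}
Divergence balls were calibrated in \cite{BT} so as to contain $P_0$. The smaller radius that gives asymptotically exact bounds comes from the duality with empirical likelihood \cite{Owen,Lam,DGN}. Permutation-invariant sets with conservative finite-sample guarantees are studied in \cite{CP}. The closest work to ours is \cite{HL}, from which we take the question of higher-order self-normalization.

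\subsection{Bartlett Correction and Other Higher-Order Methods}
Under Cram\'er's condition, empirical likelihood attains error $O(n^{-2})$ after a Bartlett correction or a related adjustment \cite{DHR,LC}. Other divergences are treated in \cite{Cor}. Any fixed power of $1/n$ can be reached by successive studentization \cite{Welch,Chernoff,Withers} or by bootstrap iteration \cite{Beran,HM}. Our calibration equation descends from those of Welch and Chernoff. What is new is its solution to exponential accuracy in a nonparametric model, and the representation of that solution by a fixed convex set.

For a mean on a known bounded interval, there are efficient CIs with coverage at least $1-\alpha$ \cite{RW,Ming}, and a recent betting construction has exact coverage \cite{LOO}. These use the endpoints of the support. Theorem \ref{thm:lower} shows that exact coverage is impossible for \eqref{eq:dro}.

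\subsection{Sources of the Techniques}
Exchangeable pairs are due to Stein \cite{Stein}. Graded norms on shrinking complex domains come from the calculus of analytic symbols \cite{BK,Sj}. The use of generic weights to remove lattice effects follows Klartag and Sodin \cite{KS}; for CIs, see also \cite{DH,Thulin}. Our exponential lower bound is a quantitative form of the argument of Bahadur and Savage \cite{BS}.

\section{A Universal Uncertainty Set}\label{sec:main}

Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function. For $B\ge2$, let $\cP_B$ be the class of laws on $\mathbb R$ whose mean $\mu$ and standard deviation $\sigma>0$ satisfy $|X-\mu|\le B\sigma$ almost surely. Location and scale are unrestricted. We first take $\psi(P)=E_PX$.

\begin{thm}\label{thm:main}
There is $\kappa=\kappa(\alpha)$ with the following property. For every $B\ge2$ and all integers $m,n$ with $B^\kappa\le m\le n/3$, there is a compact convex set $\cU$ of probability vectors, depending only on $(n,m,B,\alpha)$, such that for every $P_0\in\cP_B$,
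\begin{equation}\label{eq:main}
\Big|P(\psi_{\max}<\mu)-\frac\alpha2\Big|+\Big|P(\psi_{\min}>\mu)-\frac\alpha2\Big|\le\exp(-m/B^\kappa).
\end{equation}
The same holds with weak inequalities inside the probabilities. Moreover,
\begin{equation}\label{eq:width}
E\Big|\psi_{\max}-\bar X-\frac{z\sigma}{\sqrt n}\Big|\le\frac{\sigma}{\sqrt n}\Big(\kappa\sqrt{\frac mn}+\frac{B^\kappa}{\sqrt m}\Big),
\end{equation}
and likewise for $\psi_{\min}$ with $-z$ in place of $z$.
\end{thm}

Taking $m$ proportional to $n$ gives \eqref{eq:goal}. The set is not permutation invariant, and on $\cP_B$ this is unavoidable. For Bernoulli data a symmetric interval depends only on the count, so its tail probabilities jump by order $n^{-1/2}$ when the parameter crosses a typical endpoint.

The parameter $B$ can be removed by letting it grow slowly.

\begin{corollary}\label{cor:free}
Let $\sqrt n\le r_n=o(n)$. There is a sequence of deterministic compact convex sets, depending only on $\alpha$ and $(r_n)$, for which the left side of \eqref{eq:main} is $O(e^{-r_n})$ under every nondegenerate $P_0$ with bounded support. For $r_n=\sqrt n$, it is also $O(n^{-k})$ for all $k$ under every nondegenerate $P_0$ with all moments finite. In both cases the endpoints are $\bar X\pm z\sigma/\sqrt n+o_p(n^{-1/2})$.
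\end{corollary}

\subsection{Examples of $\psi(P)$}
The same set serves in each of the following problems.

\paragraph*{Example 1: Expected losses}
Let $\psi(P)=E_P\ell(\theta,X)$, with $X$ in any measurable space. Theorem \ref{thm:main} applies at each fixed $\theta$ for which the law of $\ell(\theta,X)$ lies in $\cP_B$. The bound $\max_{w\in\cU}\sum_iw_i\ell(\theta,X_i)$ is convex in $\theta$ whenever $\ell$ is.

\paragraph*{Example 2: Estimating equations}
Let $\psi(P)$ solve $E_Pf(X,\theta)=0$, where each $f(x,\cdot)$ is continuous, strictly decreasing and has a root. With $\theta_0=\psi(P_0)$, we have $\psi_{\max}<\theta_0$ if and only if $\max_{w\in\cU}\sum_iw_if(X_i,\theta_0)<0$, and similarly for $\psi_{\min}$. Hence \eqref{eq:main} holds for $\theta_0$ when the law of $f(X,\theta_0)$ lies in $\cP_B$. This covers expectiles, the entropic risk, and ratios of means with a positive denominator variable.

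\paragraph*{Example 3: Quantiles}
Let $P_0$ be atomless with $q$-quantile $\theta_0$. Then $\psi_{\min}>\theta_0$ if and only if $\max_w\sum_iw_i1\{X_i\le\theta_0\}<q$, and $\psi_{\max}\le\theta_0$ if and only if the corresponding minimum is at least $q$. Theorem \ref{thm:main} applies once $\cP_B$ contains the Bernoulli$(q)$ law.

\section{Optimality of the Exponential Rate}\label{sec:lower}

\begin{thm}\label{thm:lower}
Let $I$ be any confidence interval, possibly randomized, that is contained in $[\min_iX_i,\max_iX_i]$. Then
\[
\sup_{P_0\in\cP_B}|P(\mu\in I)-(1-\alpha)|\ge(1-\alpha)\Big(\frac{B-1}{B+1}\Big)^n.
\]
\end{thm}

\begin{proof}
For $0<\eps<1$, let $Q_\eps$ be the mean-zero law on $\{-\eps,1\}$, and put $P_t=(1-t)Q_\eps+t(\delta_{-1}+\delta_1)/2$. This law has mean zero, support in $[-1,1]$ and variance at least $t$. Thus $P_t\in\cP_B$ for $t\in[B^{-2},1]$. Its coverage error $f(t)$ is a polynomial of degree at most $n$. The extremal growth property of the Chebyshev polynomial $T_n$ gives
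\[
|f(0)|\le T_n\Big(\frac{B^2+1}{B^2-1}\Big)\sup_{[B^{-2},1]}|f|\le\Big(\frac{B+1}{B-1}\Big)^n\sup_{[B^{-2},1]}|f|.
\]
At $t=0$, coverage requires some observation to equal $1$, so $|f(0)|\ge1-\alpha-n\eps$. Let $\eps\to0$.
\end{proof}

For fixed $B$, the smallest worst-case coverage error of \eqref{eq:dro} is therefore $e^{-\Theta(n)}$, whether or not $\cU$ may depend on the data.

\section{Nonlinear Functionals}\label{sec:nonlinear}

\subsection{The Limit of Self-Normalization}
Consider the simplest optimal value, $\psi(P)=\min_xE_P(X-x)^2$. For $\theta=(\mu,V)$ in $\Theta=[-0.1,0.1]\times[0.4,0.6]$, let $P_\theta$ be the law on $\{-1,0,1\}$ with mean $\mu$ and variance $V$. Let $\mathcal V_n$ be an arbitrary nonempty set of finite-variance laws on $\mathbb R$, built from the data and possibly from independent random numbers. Put
\[
J(x)=\sup_{Q\in\mathcal V_n}E_Q(X-x)^2,\qquad\psi_{\max}=\sup_{Q\in\mathcal V_n}\psi(Q),
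\]
assumed jointly measurable. Under $P_\theta$, both $J(\mu)$ and $\psi_{\max}$ are DRO upper bounds for the same number $V$.

\begin{thm}\label{thm:no}
Suppose that, for some $M,\pi_0>0$, we have $P_\theta(|\psi_{\max}-V|\le M/\sqrt n)\ge\pi_0$ for all $\theta\in\Theta$ and all large $n$. Then there is $c>0$ such that, for all large $n$,
\[
\sup_{\theta\in\Theta}\big\{P_\theta(V\le J(\mu))-P_\theta(V\le\psi_{\max})\big\}\ge c/\sqrt n.
\]
\end{thm}

So no such set, whether based on a divergence, a Wasserstein distance or anything else, has one-sided error uniformly $o(n^{-1/2})$ for both the expected losses and their minimum. In this sense, higher-order corrections for general functionals must use information about $\psi$.

\subsection{Exponential Accuracy for Analytic Functionals}\label{sec:analytic}
Fix $R>0$ and let $D=\{x\in\mathbb C^p:\max_k|x_k|<R\}$. Let $H^\infty(D)$ be the space of bounded holomorphic functions on $D$, and let $\cM$ be the closed linear span of $\{\delta_x:x\in D\}$ in its dual. Thus
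\[
\|Q\|=\sup\{|Q(f)|:f\text{ holomorphic on }D,\ |f|\le1\}.
\]
We also write $Q(f)=\int f\,dQ$. Finite measures with compact support in $D$ belong to $\cM$, and $x\mapsto\delta_x$ is holomorphic with $\|\delta_x\|=1$. By density, $\int l(\delta_x)\,Q(dx)=l(Q)$ for every continuous linear functional $l$ on $\cM$.

Let $\cM_0=\{v\in\cM:v(1)=0\}$. Given a set $\cK$ of probability measures on $[-R/2,R/2]^p$, define
\[
\Omega(r)=\{P+v:P\in\cK,\ v\in\cM_0,\ \|v\|<r\}.
\]
An element of $\cM$ is \emph{real} if it is a real signed measure with compact support in $(-R,R)^p$. A function is \emph{real} if it takes real values at real arguments.

\begin{assumption}\label{as:an}
For some $r_0>0$, the functional $\psi$ is real, bounded and holomorphic on $\Omega(r_0)$. With $IF(x;P)=D\psi(P)[\delta_x-P]$, the variance $\sigma^2(P)=P(IF(\cdot\,;P)^2)$ is bounded away from zero on $\cK$.
\end{assumption}

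The first condition holds for $f(E_PX)$ when $f$ is real analytic near the closure of the set of means. It holds for $V$-statistics with real kernels that are bounded and holomorphic on a power of $D$. By the implicit function theorem, it holds for $\min_\theta E_P\ell(\theta,X)$ when $\ell$ is real and entire, and strongly convex in $\theta$ uniformly over $x$ in the cube. Outside their domains, functionals are set to zero.

\begin{thm}\label{thm:general}
Under Assumption \ref{as:an}, there are $c,C>0$ such that whenever $C\le m\le cn$ there is a nonrandomized statistic $\hat\psi$ satisfying, for every $P_0\in\cK$,
\begin{gather*}
|P(\hat\psi<\psi(P_0))-\alpha/2|\le Ce^{-cm},\\
E\big|\hat\psi-\psi(\hat P)-z\sigma(P_0)/\sqrt n\big|\le Cn^{-1/2}\big(\sqrt{m/n}+m^{-1/2}\big),
\end{gather*}
where $\hat P$ is the empirical distribution.
\end{thm}

A lower confidence bound follows by applying the theorem to $-\psi$.

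\section{Technical Developments for Calibration}\label{sec:cal}

\subsection{The Roadmap}
We reserve $m$ observations for calibration. Write $\hat Q$ for their empirical distribution and put $h=1/m$. The other observations produce a nearly normal pivot $T$. Up to an exponentially small error, $P(T+x\ge0)$ equals a holomorphic function $F(P,x)$ of the true law $P$ and the threshold $x$. We seek a threshold, computed from $\hat Q$, at which $F$ has expectation $\Phi(z)$ under every $P$.

Lemma \ref{lem:L} is the step that eliminates $P$. Lemma \ref{lem:cal} iterates it and solves the resulting equation. Proposition \ref{prop:pivot} states the conclusion in the form used later. The notation is that of Section \ref{sec:analytic}. Throughout this section,
\begin{equation}\label{eq:rho}
0<\rho\le1/4,\qquad m\ge4^{p+4}/\rho^2.
\end{equation}

\subsection{Technical Lemmas}
By Cauchy's estimates, $\|\hat Q-P\|\le\sum_{k\in\mathbb N_0^p}R^{-|k|}|(\hat Q-P)(x^k)|$. For $P\in\cK$ the right side has expectation at most $2^p/\sqrt m$. McDiarmid's inequality therefore gives
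\begin{equation}\label{eq:conc}
P\big(\|\hat Q-P\|\ge2^p/\sqrt m+t\big)\le e^{-mt^2/2},\qquad P\big(\|\hat Q-P\|\ge\rho/8\big)\le e^{-m\rho^2/512}.
\end{equation}
The next lemma, proved in the Appendix, replaces Cram\'er's condition.

\begin{lem}\label{lem:weights}
There are absolute constants $c_0,m_0>0$ such that for each $m\ge m_0$ there are $a_1,\dots,a_m\in[1,2]$ with the following property. If $Y$ takes values in an interval of length $b$, $0<\delta\le1/b$ and $\delta\le|s|\le e^{c_0m}/b$, then
\[
\prod_{i=1}^m|Ee^{\ii a_isY}|\le\exp(-c_0\delta^2m\operatorname{Var}Y).
\]
\end{lem}

For $0<r\le1/2$, let $\cA(r)$ consist of the series
\[
\Psi(Q,v)=\sum_{j\ge0}A_j(Q)[v^j],\qquad\|\Psi\|_r:=\sum_{j\ge0}r^j\sup_{Q\in\Omega(r)}\|A_j(Q)\|<\infty.
\]
Here $A_j$ is holomorphic on $\Omega(r)$ with values in the bounded symmetric $j$-linear forms on $\cM_0$, and $v^j$ stands for $j$ copies of $v$. The variable $v$ will represent $P-Q$. The space $\cA(r)$ is a Banach algebra under pointwise multiplication, and restriction to a smaller $r$ does not increase the norm. Define
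\[
\Pi\Psi=A_0,\qquad\Psi^\flat(Q,v)[w]=\sum_{j\ge1}A_j(Q)[v^{j-1},w]=\int_0^1D_v\Psi(Q,tv)[w]\,dt,
\]
so that $\Psi-\Pi\Psi=\Psi^\flat[v]$. With $w=\delta_y-\delta_x$, put
\begin{equation}\label{eq:L}
L\Psi(Q,v)=\frac12\iint\Big\{\Psi^\flat(Q,v)[w]-\Psi^\flat(Q+hw,v-hw)[w]\Big\}\,Q(dx)\,(Q+v)(dy).
\end{equation}
Finally, for $P\in\cK$ write
\[
\mathbb E_P\Psi=E\big[\Psi(\hat Q,P-\hat Q)\,;\ \|\hat Q-P\|<\rho/4\big].
\]

\begin{lem}\label{lem:L}
(a) If $0<r'<r\le1/2$ and $r-r'>2h$, then
\[
\|L\Psi\|_{r'}\le\frac{12h}{r(r-r')}\|\Psi\|_r.
\]
(b) If $\Psi\in\cA(\rho/2)$ and $P\in\cK$, then
\[
|\mathbb E_P(\Psi-\Pi\Psi-L\Psi)|\le2\rho^{-1}e^{-m\rho^2/512}\|\Psi\|_{\rho/2}.
\]
\end{lem}

\begin{proof}
(a) Put $\eta=r-r'$ and $b_j=\sup_{\Omega(r)}\|A_j\|$. The coefficient of degree $k$ in $v$ of $\Psi^\flat(Q+\zeta w,v-\zeta w)[w]$ is the $k$-linear form
\[
G_k(\zeta)=\sum_{j>k}\binom{j-1}{k}A_j(Q+\zeta w)[\,\cdot\,,(-\zeta w)^{j-1-k},w].
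\]
It is holomorphic in $Q\in\Omega(r')$, $x,y\in D$ and $|\zeta|<\eta/2$. Since $\|w\|\le2$, its norm there is at most $g_k=2\sum_{j>k}\binom{j-1}{k}b_j\eta^{j-1-k}$. By the binomial theorem,
\[
\sum_kg_k(r')^k=2\sum_{j\ge1}b_jr^{j-1}\le2\|\Psi\|_r/r.
\]
The Schwarz lemma gives $\|G_k(h)-G_k(0)\|\le4hg_k/\eta$, uniformly in $Q,x,y$. Integration against $Q(dx)$ multiplies the resulting norm bound by at most $3/2$. Integration against $(Q+v)(dy)$ multiplies it by at most $3/2+r'\le2$, because the part involving $v$ raises the degree by one. The product $\frac12\cdot3\cdot\frac{4h}\eta\cdot\frac2r$ is the stated constant.

(b) Choose one calibration observation $X$ uniformly at random, and draw an independent $Y\sim P$. Let $w=\delta_Y-\delta_X$ and $v=P-\hat Q$. Given the sample, $(X,Y)$ has law $\hat Q\times P$ and $w$ has mean $v$. Hence
\[
\mathbb E_P(\Psi-\Pi\Psi)=E\big[\Psi^\flat(\hat Q,v)[w]\,;\ \|v\|<\rho/4\big].
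\]
Exchanging $X$ and $Y$ shows that $(\hat Q,w)$ and $(\hat Q+hw,-w)$ have the same law. So the last display also equals
\[
-E\big[\Psi^\flat(\hat Q+hw,v-hw)[w]\,;\ \|v-hw\|<\rho/4\big].
\]
If the two indicators agreed, the average of these two expressions would be $\mathbb E_PL\Psi$. Since $2h\le\rho/8$, they differ only when $\|v\|\ge\rho/8$ and $\|v-hw\|<\rho/2$. There the second integrand is at most $4\|\Psi\|_{\rho/2}/\rho$ in modulus. Now use \eqref{eq:conc}.
\end{proof}

We also need to track symmetry when $p=1$. Increasing affine maps of the line act on measures by push-forward. Call a function \emph{invariant} if its value at real arguments is constant along every continuous path of such maps, applied to all its measure arguments, for as long as they stay real and in the domain.

Sums, products, uniform limits and $\Pi$ preserve reality and invariance. So does $L$. Indeed, at real arguments, \eqref{eq:L} and the integral formula for $\Psi^\flat$ involve only values of $\Psi$ at real arguments, and both formulas commute with push-forward. For maps close to the identity these arguments remain in the domain of $\Psi$, uniformly over $x,y$ in the compact supports. Hence $L\Psi$ is locally constant along each path, and therefore constant.

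\subsection{Solving the Fixed Point Equation}

\begin{lem}\label{lem:cal}
Let $\lambda>0$, and let $H(Q,v,u)$ be holomorphic and bounded by $\lambda/6$ on
\begin{equation}\label{eq:dom}
\Omega(2\rho)\times\{v\in\cM_0:\|v\|<12\rho\}\times\{u\in\mathbb C:|u|<4\lambda\}.
\end{equation}
There is a holomorphic function $u_*$ on $\Omega(\rho/2)$ such that
\begin{equation}\label{eq:usize}
\sup|u_*|\le\min\Big\{\lambda,\ 2\sup_Q|H(Q,0,0)|+\frac{16\lambda}{m\rho^2}\Big\}
\end{equation}
and, with absolute constants $c,C>0$, for every $P\in\cK$,
\begin{equation}\label{eq:cal}
\big|\mathbb E_P\{u_*(Q)+H(Q,v,u_*(Q))\}\big|\le C\lambda\rho^{-1}e^{-c\rho^2m}.
\end{equation}
If $H$ is real or invariant, so is $u_*$.
\end{lem}

\begin{proof}
\emph{Step 1: a graded algebra.} Put
\[
K=\lfloor\rho^2m/192\rfloor-1,\qquad\rho_k=\rho-96kh/\rho\quad(0\le k\le K+1).
\]
All these radii are at least $\rho/2$. By Lemma \ref{lem:L}(a), $L:\cA(\rho_k)\to\cA(\rho_{k+1})$ has norm at most $1/4$. Let $\mathfrak A$ be the space of polynomials in a formal variable $\tau$,
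\[
\boldsymbol\Psi=\sum_{k=0}^K\tau^k\Psi_k,\qquad\Psi_k\in\cA(\rho_k),\qquad\|\boldsymbol\Psi\|=\sum_{k=0}^K2^k\|\Psi_k\|_{\rho_k},
\]
with multiplication modulo $\tau^{K+1}$. This is a Banach algebra, and $\tau L$ acts on it with norm at most $1/2$. Hence
\[
\mathcal S=\Pi(I-\tau L)^{-1}
\]
has norm at most $2$. The elements of its range do not depend on $v$.

Write $\operatorname{ev}\boldsymbol\Psi=\sum_k\Psi_k\in\cA(\rho/2)$. Let $\boldsymbol\Xi=(I-\tau L)^{-1}\boldsymbol\Psi$. Then $\boldsymbol\Psi-\mathcal S\boldsymbol\Psi=\boldsymbol\Xi-\Pi\boldsymbol\Xi-\tau L\boldsymbol\Xi$, so
\[
\operatorname{ev}(\boldsymbol\Psi-\mathcal S\boldsymbol\Psi)=\sum_{k=0}^K(\Xi_k-\Pi\Xi_k-L\Xi_k)+L\Xi_K.
\]
Lemma \ref{lem:L} and $\|\boldsymbol\Xi\|\le2\|\boldsymbol\Psi\|$ now give
\begin{equation}\label{eq:S}
|\mathbb E_P\operatorname{ev}(\boldsymbol\Psi-\mathcal S\boldsymbol\Psi)|\le\big(4\rho^{-1}e^{-m\rho^2/512}+2^{-K}\big)\|\boldsymbol\Psi\|.
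\end{equation}

\emph{Step 2: contraction.} Expand $H=\sum_{l\ge0}H_l(Q,v)u^l$. By polarization, the norm of a symmetric $j$-linear form is at most $j^j/j!\le e^j$ times that of its homogeneous polynomial. Cauchy's estimates thus yield
\[
\|H_l\|_{2\rho}\le\frac\lambda6(4\lambda)^{-l}\sum_{j\ge0}(e/6)^j\le\frac\lambda3(4\lambda)^{-l}.
\]
Regard $H_l$ as an element of $\mathfrak A$ of degree zero. On the ball $\{\mathbf u\in\Pi\mathfrak A:\|\mathbf u\|\le\lambda\}$, the map $H(\mathbf u)=\sum_lH_l\mathbf u^l$ is bounded by $4\lambda/9$ and has Lipschitz constant at most $4/27$. Thus $\mathbf u\mapsto-\mathcal SH(\mathbf u)$ maps the ball into itself with Lipschitz constant below $1/2$. Let $\mathbf u$ be its fixed point,
\begin{equation}\label{eq:fp}
\mathbf u=-\mathcal SH(\mathbf u),
\end{equation}
and put $u_*=\operatorname{ev}\mathbf u$. Iteration from zero shows that $u_*$ inherits reality and invariance.

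The contraction property also gives $\|\mathbf u\|\le2\|\mathcal SH_0\|$. We have $\mathcal SH_0=\Pi H_0+\mathcal S(\tau LH_0)$, and Lemma \ref{lem:L}(a) with $(r,r')=(2\rho,\rho)$ gives $\|\tau LH_0\|\le4\lambda h/\rho^2$. This proves \eqref{eq:usize}.

\emph{Step 3: the residual.} By \eqref{eq:fp}, $\mathbf u+H(\mathbf u)=H(\mathbf u)-\mathcal SH(\mathbf u)$, to which \eqref{eq:S} applies. The difference between $H(Q,v,u_*(Q))$ and $\operatorname{ev}H(\mathbf u)$ consists of the discarded products, whose total degree in $\tau$ exceeds $K$. Its norm in $\cA(\rho/2)$ is at most $2^{-K}\sum_l\|H_l\|_\rho\lambda^l\le2^{-K}\lambda$. These two bounds give \eqref{eq:cal}.
\end{proof}

\subsection{Calibrating a Nearly Normal Pivot}

\begin{proposition}\label{prop:pivot}
There are $\lambda\in(0,1/10]$ and $c,C>0$, depending only on $z$, with the following property. Assume \eqref{eq:rho}, let $0<\gamma\le\lambda^2$ and $0<\eps<1/2$, and suppose that:
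\begin{enumerate}
\item[(i)] $\Gamma_P(t)$ is holomorphic in $P\in\Omega(14\rho)$ and measurable in $t\in\mathbb R$, satisfies $\Gamma_P(-t)=\overline{\Gamma_P(t)}$ for real $P$, and
\[
|\Gamma_P(t)-e^{-t^2/2}|\le\gamma|t|e^{-t^2/8}.
\]
\item[(ii)] Under each $P\in\cK$, a random variable $T$ independent of $\hat Q$ satisfies $E|T|\le\eps^{-1/2}$ and $|Ee^{\ii tT}-\Gamma_P(t)|\le\eps$ for $|t|\le1/\eps$.
\item[(iii)] $\xi(Q,v,u)$ is real and holomorphic on \eqref{eq:dom}, with $\xi(Q,0,u)=z+u$ and $|\xi-z-u|\le\lambda^2$.
\end{enumerate}
Then there is a real holomorphic $u_*$ on $\Omega(\rho/2)$, with $|u_*|\le\min\{\lambda,C\gamma+C/(m\rho^2)\}$, such that for all $P\in\cK$,
\[
\Big|P\Big(\|\hat Q-P\|<\rho/4,\ \ T+\xi\big(\hat Q,P-\hat Q,u_*(\hat Q)\big)\ge0\Big)-\Phi(z)\Big|\le C\big(\eps^{1/4}+\rho^{-1}e^{-c\rho^2m}\big).
\]
The same holds with $>$ in place of $\ge$. If $\Gamma$ and $\xi$ are invariant, so is $u_*$.
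\end{proposition}

\begin{proof}
Define
\[
F(P,x)=\Phi(x)+\frac1{2\pi}\int e^{\ii tx}\,\frac{\Gamma_P(t)-e^{-t^2/2}}{\ii t}\,dt.
\]
By (i), $F$ is real and holomorphic, and $|F-\Phi|\le C\gamma$ for $|\operatorname{Im}x|<1$. It is also Lipschitz in real $x$, with an absolute constant.

Let $P\in\cK$ and $T'=T+\sqrt\eps\,Z$, with $Z$ an independent standard normal variable. Fourier inversion gives, for real $x$,
\[
|P(T'+x\ge0)-F(P,x)|\le\int\frac{|Ee^{\ii tT}-\Gamma_P(t)|}{|t|}e^{-\eps t^2/2}dt+\eps\int|t\Gamma_P(t)|\,dt.
\]
The fraction is at most $\eps^{-1/2}+2$ for $|t|\le\eps$, at most $\eps/|t|$ for $\eps\le|t|\le1/\eps$, and at most $C/|t|$ beyond. So the right side is at most $C\sqrt\eps$. Since $P(|T'-T|\ge\eps^{1/4})\le\sqrt\eps$, the Lipschitz property shows that both $P(T+x\ge0)$ and $P(T+x>0)$ are within $C\eps^{1/4}$ of $F(P,x)$.

Now put
\[
H(Q,v,u)=\frac{F\big(Q+v,\xi(Q,v,u)\big)-\Phi(z)}{\Phi'(z)}-u.
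\]
Taylor's theorem and (iii) give $|H|\le C\lambda^2$ and $|H(Q,0,0)|\le C\gamma$. Choose $\lambda$ so that $C\lambda^2\le\lambda/6$, and take $u_*$ from Lemma \ref{lem:cal}. The claim follows by conditioning on $\hat Q$ and using \eqref{eq:cal} and \eqref{eq:conc}.
\end{proof}

\section{Technical Developments for the Uncertainty Set}\label{sec:set}

This section proves Theorem \ref{thm:main}. Here $C$ and $1/c$ denote positive quantities bounded by a power of $B$ whose exponent depends only on $\alpha$. Since $B\ge2$, this includes constants depending only on $\alpha$. We use finitely many conditions of the form $m\ge C$, all of which follow from $m\ge B^\kappa$ for large $\kappa$.

\subsection{The Calibrated Threshold}
Take $p=1$ and $R=6B$. Let $\cK$ consist of the laws on $[-3B,3B]$ with variance at least $1/4$. For a sufficiently small radius $r=c$, the functions
\[
\mu(P)=P(x),\qquad\sigma(P)=\{P(x^2)-P(x)^2\}^{1/2},\qquad1/\sigma(P)
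\]
are holomorphic on $\Omega(r)$. They and their first derivatives are bounded there by $C$. Put $Y_P(x)=(x-\mu(P))/\sigma(P)$ and $\chi_P(s)=P(e^{\ii sY_P})$. We have $P(Y_P)=0$, $P(Y_P^2)=1$ and $|Y_P|\le C$ on $D$. Hence
\begin{equation}\label{eq:chi}
|\log\chi_P(s)+s^2/2|\le C|s|^3\qquad(|s|\le c).
\end{equation}

Let $N=n-m$. Take $a_1,\dots,a_m$ from Lemma \ref{lem:weights}, and let $a_i=1$ for $m<i\le N$. Define
\[
S=\Big(\sum_{i\le N}a_i^2\Big)^{1/2},\qquad T=\frac1S\sum_{i\le N}a_iY_P(X_i).
\]
The last $m$ observations form the calibration sample. For a small $\delta=c$, let $\Gamma_P(t)=\prod_{i\le N}\chi_P(a_it/S)$ when $|t|\le\delta S$, and $\Gamma_P(t)=e^{-t^2/2}$ otherwise. By \eqref{eq:chi},
\[
|\Gamma_P(t)-e^{-t^2/2}|\le CS^{-1}|t|^3e^{-t^2/4}.
\]
So condition (i) of Proposition \ref{prop:pivot} holds with $\gamma=C/\sqrt n$, provided $14\rho\le r$.

For $P\in\cK$, we have $\Gamma_P(t)=Ee^{\ii tT}$ on $|t|\le\delta S$. On $\delta S\le|t|\le Se^{c_0m}/(12B)$, Lemma \ref{lem:weights} gives $|Ee^{\ii tT}|\le e^{-c_0\delta^2m}$. Since $E|T|\le1$, condition (ii) holds with $\eps=e^{-cm}$. Finally, put $\beta=3Bz$ and
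\begin{equation}\label{eq:xi}
\xi(Q,v,u)=\frac{\sigma(Q)(z+u)+\beta\{\mu(Q)-\mu(Q+v)\}}{\sigma(Q+v)}.
\end{equation}
Then $|\xi-z-u|\le C\rho$, so (iii) holds for a small $\rho=c$. Both $\Gamma$ and $\xi$ are invariant. Proposition \ref{prop:pivot} supplies a real invariant function $u_*$ with
\begin{equation}\label{eq:usmall}
\sup_{\Omega(\rho/2)}|u_*|\le C/\sqrt m.
\end{equation}

\subsection{Representation as a Support Function}
On $\mathbb R^m$ use the inner product $\langle y,y'\rangle=m^{-1}\sum_jy_jy_j'$, with norm $|\cdot|$ and the corresponding gradient. Let $Q_y=m^{-1}\sum_j\delta_{y_j}$, with mean $\bar y$ and standard deviation $s(y)$. On the open set
\[
\mathcal O=\{y:\max_j|y_j|<3B,\ s(y)>1/2\}
\]
we have $Q_y\in\cK$. Define there
\[
e(y)=s(y)u_*(Q_y),\qquad k(y)=zs(y)+e(y).
\]
The first two derivatives of $y\mapsto Q_y$ in a direction $d$ are $m^{-1}\sum_jd_j\partial\delta_{y_j}$ and $m^{-1}\sum_jd_j^2\partial^2\delta_{y_j}$. Cauchy's estimates give $\|\partial\delta_x\|,\|\partial^2\delta_x\|\le1$ for $|x|\le R/2$. With \eqref{eq:usmall}, they also bound the first two derivatives of $u_*$ on $\cK$ by $C/\sqrt m$. In addition, $\nabla s=(y-\bar y)/s$ and $0\le D^2s[d,d]\le2|d|^2$. Thus, for $m\ge C$,
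\begin{equation}\label{eq:e}
|e|\le z/4,\qquad\max_j|(\nabla e)_j|\le z/4,\qquad|D^2e[d,d]|\le(z/4)|d|^2\qquad\text{on }\mathcal O.
\end{equation}
Invariance of $u_*$ under translation and scaling gives
\begin{equation}\label{eq:euler}
\langle\nabla e(y),\mathbf1\rangle=0,\qquad\langle\nabla e(y),y\rangle=e(y).
\end{equation}

Let
\[
\Sigma=\{y:\bar y=0,\ s(y)=1,\ \max_j|y_j|\le2B\},\qquad\mathcal G=\operatorname{conv}\{\nabla k(y):y\in\Sigma\}.
\]
The set $\mathcal G$ is nonempty, compact and convex. On $\Sigma$ we have $\nabla k(y)=zy+\nabla e(y)$, so every $g\in\mathcal G$ satisfies $\bar g=0$ and $\max_j|g_j|\le\beta$. Its support function $\Lambda(y)=\max_{g\in\mathcal G}\langle g,y\rangle$ is therefore translation invariant and positively homogeneous.

We claim that $\Lambda=k$ on $\Sigma$. For $y,y'\in\Sigma$, \eqref{eq:euler} gives
\[
k(y')-\langle\nabla k(y),y'\rangle=\frac z2|y-y'|^2+\big[e(y')-e(y)-\langle\nabla e(y),y'-y\rangle\big].
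\]
If $|y-y'|\le1$, then $s^2\ge3/4$ on the segment from $y$ to $y'$. The segment lies in $\mathcal O$, and the bracket is at least $-(z/8)|y-y'|^2$ by \eqref{eq:e}. If $|y-y'|>1$, write the bracket as $e(y')-\langle\nabla e(y),y'\rangle$, which is at least $-z/2$. In both cases the display is nonnegative. It vanishes at $y=y'$, which proves the claim.

\subsection{Proof of Theorem \ref{thm:main}}
Put $W=\sum_{i\le N}a_i+\beta S$ and define
\begin{equation}\label{eq:U}
\cU=\Big\{\frac1W\Big(a_1,\dots,a_N,\ \frac{S(\beta+g_1)}m,\dots,\frac{S(\beta+g_m)}m\Big):\ g\in\mathcal G\Big\}.
\end{equation}
This is a compact convex set of probability vectors, determined by $(n,m,B,\alpha)$.

The optimal values in \eqref{eq:dro} are equivariant under increasing affine maps. We may therefore assume that $P_0$ has mean $0$ and variance $1$. It is then supported on $[-B,B]$ and belongs to $\cK$. With $y=(X_{N+1},\dots,X_n)$, so that $\hat Q=Q_y$,
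\begin{equation}\label{eq:psimax}
\psi_{\max}=\frac SW\big\{T+\beta\bar y+\Lambda(y)\big\}.
\end{equation}

Suppose that $\|\hat Q-P_0\|<\rho/4$. As $\rho$ was chosen small, $|\bar y|\le0.1$ and $|s(y)-1|\le0.1$. Then $\tilde y=(y-\bar y)/s(y)$ lies in $\Sigma$. The segment from $y$ to $\tilde y$ lies in $\mathcal O$ and consists of increasing affine images of $y$. By invariance,
\[
\Lambda(y)=s(y)k(\tilde y)=s(y)\{z+u_*(\hat Q)\}.
\]
By \eqref{eq:xi}, the expression in braces in \eqref{eq:psimax} is then exactly $T+\xi(\hat Q,P_0-\hat Q,u_*(\hat Q))$. Proposition \ref{prop:pivot} and \eqref{eq:conc} show that $P(\psi_{\max}\ge0)$ and $P(\psi_{\max}>0)$ are within $Ce^{-cm}$ of $1-\alpha/2$. Applying this to $-X_1,\dots,-X_n$ handles $\psi_{\min}$. Enlarging $\kappa$ gives \eqref{eq:main}.

For \eqref{eq:width}, note that $n-m\le\sum_ia_i\le n$ and $n-m\le S^2\le n+2m$. With absolute implied constants,
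\[
E(T-\sqrt n\bar X)^2=2-\frac{2\sum_ia_i}{S\sqrt n}=O\Big(\frac mn\Big),\qquad\frac{\sqrt nS}W=1+O\Big(\frac mn+\frac\beta{\sqrt n}\Big).
\]
Also $E|\beta\bar y+\Lambda(y)-z|\le C/\sqrt m$. This follows from \eqref{eq:usmall} and $E|\bar y|+E|s(y)-1|\le C/\sqrt m$ on the event above, and from $|\Lambda(y)|\le\beta B$ and \eqref{eq:conc} off it. Substitution in \eqref{eq:psimax} completes the proof.\qed

\section{Technical Developments for Analytic Functionals}\label{sec:general}

This section proves Theorem \ref{thm:general}. Constants may now depend on $\psi,\cK,p,R$ and $\alpha$. Split the sample into $m$ calibration observations, $2pm$ smoothing observations, and $N=n-(2p+1)m\ge n/2$ others with empirical distribution $\hat P_N$. For $i\le m$ and $k\le p$, let $Z_{ik},Z'_{ik}$ be the $k$th coordinates of two smoothing observations, each observation being used once. With the weights of Lemma \ref{lem:weights}, put
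\[
Z=N^{-1/2}\sum_{i,k}a_i(Z_{ik}-Z'_{ik}),\qquad T=\frac{\sqrt N\{\psi(\hat P_N)-\psi(P)\}+Z}{\sigma(P)}.
\]
The main task is to construct $\Gamma_P$ for complex $P$.

\subsection{Analytic Continuation of the Characteristic Function}
On a small tube $\Omega(r_1)$ with $r_1\le\min(r_0,1)/2$, the functions $\sigma^{\pm1}$ are bounded and holomorphic. Put $Y=IF(\cdot\,;P)/\sigma(P)$ and $\chi_P(s)=P(e^{\ii sY})$. Again $P(Y)=0$ and $P(Y^2)=1$, so \eqref{eq:chi} holds. For real $s=t/\sqrt N$ with $|s|\le\delta$, define
\[
P_s=\frac{e^{\ii sY}P}{\chi_P(s)},\qquad\Delta(Q)=\frac{\psi(Q)-\psi(P)}{\sigma(P)}-Q(Y),\qquad G(v)=e^{\ii sN\Delta(P_s+v)}.
\]
We have $\|P_s-P\|\le C|s|$ and $|\Delta(Q)|\le C\|Q-P\|^2$ near $P$. Hence, for small $\delta$, we have $\|P_s\|\le2$ and
\begin{equation}\label{eq:G}
|sN\Delta(P_s+v)|\le C_1N|s|(s^2+\|v\|^2)\qquad(\|v\|<r_2:=r_0/8).
\end{equation}
Write $G(v)=\sum_jA_j[v^j]$. Let $d=\lfloor\vartheta N\rfloor$, where the constant $\vartheta$ is chosen small first and $\delta$ afterwards. With $Q_x=N^{-1}\sum_{i\le N}\delta_{x_i}$, set
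\begin{equation}\label{eq:Gamma0}
\Gamma^0_P(t)=\chi_P(s)^N\sum_{j=0}^d\int A_j[(Q_x-P_s)^j]\,P_s(dx_1)\cdots P_s(dx_N).
\end{equation}
This is holomorphic in $P$. Since $\psi$ is real, $\Gamma^0_P(-t)=\overline{\Gamma^0_P(t)}$ for real $P$.

Expand the $j$th integrand as a sum over $j$-tuples of indices. A tuple in which some index occurs exactly once contributes zero. For $2\le j\le N$, the number of other tuples is at most $\binom N{\lfloor j/2\rfloor}(j/2)^j\le(eNj/2)^{j/2}$. Each involves at most $j/2$ variables and contributes at most $N^{-j}3^j2^{j/2}\|A_j\|$. So for $j\ge1$ the $j$th integral is at most $(5\sqrt{j/N})^j\|A_j\|$ in modulus.

Take $60\sqrt\vartheta<r_2$, and put $y_j=C_1|s|(Ns^2+3600j)$. Apply Cauchy's estimate and polarization to $G-1$ on the ball of radius $60\sqrt{j/N}$. By \eqref{eq:G},
\[
\|A_j\|\le e^j(60\sqrt{j/N})^{-j}y_je^{y_j}\quad(1\le j\le d),\qquad|A_0-1|\le y_0e^{y_0}.
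\]
If $3600C_1\delta\le\log2$, the sum in \eqref{eq:Gamma0} therefore differs from $1$ by at most
\[
\sum_{j\ge0}4^{-j}y_je^{y_j}\le C|s|(1+Ns^2)e^{C_1N|s|^3}.
\]
Together with \eqref{eq:chi}, this gives, for small $\delta$,
\begin{equation}\label{eq:Gammabound}
|\Gamma^0_P(t)-e^{-t^2/2}|\le CN^{-1/2}|t|(1+t^2)e^{-t^2/4}\qquad(|t|\le\delta\sqrt N).
\end{equation}

Next let $P\in\cK$, and write $\hat v=\hat P_N-P_s$. Undoing the tilt in \eqref{eq:Gamma0} gives
\[
\Gamma_P^0(t)=E\Big[e^{\ii sN\hat P_N(Y)}\sum_{j\le d}A_j[\hat v^j]\Big].
\]
Replacing the sum by $e^{\ii sN\Delta(\hat P_N)}$ gives the characteristic function of $\sqrt N\{\psi(\hat P_N)-\psi(P)\}/\sigma(P)$. By \eqref{eq:G}, $|G|\le M:=e^{C\delta N}$. Put $\omega=2\|\hat v\|/r_2$, so that $|A_j[\hat v^j]|\le M(\omega/2)^j$. The replacement changes the integrand by at most $M2^{-d}$ when $\omega\le1$, and by at most $3M\omega^d$ otherwise. By \eqref{eq:conc} with $N$ in place of $m$,
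\[
(E\omega^d)^{1/d}\le C(\delta+\sqrt\vartheta)\le1/2.
\]
The total error is thus at most $4e^{C\delta N}2^{-d}$. This is at most $e^{-cN}$ for large $N$, once $\delta$ is small relative to $\vartheta$.

\subsection{Proof of Theorem \ref{thm:general}}
For $|t|\le\delta\sqrt N$, define
\[
\Gamma_P(t)=\Gamma^0_P(t)\prod_{i\le m,\,k\le p}P\big(e^{\ii a_isx_k/\sigma(P)}\big)\,P\big(e^{-\ii a_isx_k/\sigma(P)}\big),
\]
and let $\Gamma_P(t)=e^{-t^2/2}$ otherwise. Each pair of factors is $1+O(s^2)$, so the product is $\exp(O(mt^2/N))$. By \eqref{eq:Gammabound}, condition (i) of Proposition \ref{prop:pivot} holds with $\gamma=C(n^{-1/2}+m/n)$ when $C\le m\le cn$.

For $P\in\cK$, the product is the characteristic function of $Z/\sigma(P)$. Hence $|Ee^{\ii tT}-\Gamma_P(t)|\le e^{-cN}$ for $|t|\le\delta\sqrt N$. The influence function is uniformly Lipschitz on the cube and its variance is bounded below, so some coordinate of $X$ has variance at least $c$. Lemma \ref{lem:weights}, applied to that coordinate, gives
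\[
|Ee^{\ii tT}|\le|Ee^{\ii tZ/\sigma(P)}|\le e^{-cm}\qquad(\delta\sqrt N\le|t|\le e^{cm}).
\]
Since $\psi$ is bounded, $|\Delta(\hat P_N)|\le C\|\hat P_N-P\|^2$ holds for every sample. Thus $E|\Delta(\hat P_N)|\le C/N$ and $E|T|\le C$. This verifies (ii) with $\eps=e^{-cm}$.

Condition (iii) holds for $\xi(Q,v,u)=\sigma(Q)(z+u)/\sigma(Q+v)$ and a small constant $\rho\le r_1/14$. Take the resulting $u_*$ and set
\[
\hat\psi=\psi(\hat P_N)+N^{-1/2}\big\{Z+\sigma(\hat Q)(z+u_*(\hat Q))\big\}.
\]
When $\|\hat Q-P\|<\rho/4$, the inequality $\hat\psi\ge\psi(P)$ is equivalent to $T+\xi\ge0$. Proposition \ref{prop:pivot} and \eqref{eq:conc} give the coverage bound.

For the second bound, linearize $\psi(\hat P_N)$ and $\psi(\hat P)$ at $P$. This gives $E|\psi(\hat P_N)-\psi(\hat P)|\le C\sqrt m/n$. It remains to use $EZ^2\le Cm/n$, $E|\sigma(\hat Q)-\sigma(P)|\le C/\sqrt m$ and $|u_*|\le C(n^{-1/2}+m/n+1/m)$.\qed

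\appendix
\section{Remaining Proofs}

\begin{proof}[Proof of Corollary \ref{cor:free}]
Take $m=\lceil\sqrt{nr_n}\rceil$ and $B^\kappa=(n/r_n)^{1/8}$. Theorem \ref{thm:main} applies for large $n$. We have $B\to\infty$, $m/B^\kappa\ge r_n$, $m/n\to0$ and $B^\kappa/\sqrt m\to0$. This proves the claims for bounded support.

Now let $r_n=\sqrt n$, so that $B$ is a positive power of $n$, and let $P_0$ have all moments finite. Condition $P_0$ on $|X-\mu|\le B\sigma/2$. This changes the mean, the variance and the law (in total variation) by $O(n^{-k})$ for every $k$. Restore the mean exactly by mixing in a mass of the same order at $\mu+\sigma$ or $\mu-\sigma$. The resulting law belongs to $\cP_B$ for large $n$, and its $n$-fold product is within $O(n^{-k})$ of $P_0^n$ in total variation for every $k$. Both conclusions therefore transfer to $P_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:no}]
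Since $J(\mu)\ge\psi_{\max}$, the difference to be bounded is $P_\theta(\psi_{\max}<V\le J(\mu))$. We bound its integral over $\Theta$ from below.

Let $\hat\theta=(\hat\mu,\hat V)$ be the empirical mean and variance. Let $\mathcal E$ be the event that $\hat\theta\in[-0.05,0.05]\times[0.45,0.55]$ and $|\psi_{\max}-\hat V|\le M'/\sqrt n$. For large $M'$, the hypothesis and Chebyshev's inequality give $\int_\Theta P_\theta(\mathcal E)\,d\theta\ge c$ for all large $n$.

Fix an outcome in $\mathcal E$, including any auxiliary random numbers. The likelihood of the sample is $l(\theta)=l(\hat\theta)\exp\{-n\,\mathrm{KL}(P_{\hat\theta}\|P_\theta)\}$. All cell probabilities are at least $0.15$ on $\Theta$, so this divergence lies between two positive constant multiples of $|\theta-\hat\theta|^2$. In particular,
\[
\int_\Theta l(\theta)\,d\theta\le Cl(\hat\theta)/n.
\]
Choose $Q\in\mathcal V_n$ with $\psi(Q)\ge\psi_{\max}-1/(2n)$, and let $\mu_Q$ be its mean. For every $\mu$,
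\[
J(\mu)\ge\psi_{\max}-1/(2n)+(\mu-\mu_Q)^2.
\]
Thus $\psi_{\max}<V\le J(\mu)$ on the set
\[
\big\{\theta:\ |\mu-\hat\mu|\le2/\sqrt n,\ \ |\mu-\mu_Q|\ge1/\sqrt n,\ \ \psi_{\max}<V\le\psi_{\max}+1/(2n)\big\}.
\]
This set has area at least $n^{-3/2}$. It lies within $C/\sqrt n$ of $\hat\theta$, so it is contained in $\Theta$ for large $n$, and $l\ge c\,l(\hat\theta)$ on it. Consequently,
\[
\int_\Theta1\{\psi_{\max}<V\le J(\mu)\}\,l(\theta)\,d\theta\ge\frac c{\sqrt n}\int_\Theta l(\theta)\,d\theta.
\]
Summing over samples and integrating over the auxiliary random numbers, both restricted to $\mathcal E$, gives
\[
\int_\Theta P_\theta(\psi_{\max}<V\le J(\mu))\,d\theta\ge\frac c{\sqrt n}\int_\Theta P_\theta(\mathcal E)\,d\theta\ge\frac{c'}{\sqrt n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
We first find weights such that
\begin{equation}\label{eq:cos}
\frac1m\sum_{i=1}^m(1-\cos a_it)\ge c_0\min(1,t^2)\qquad(|t|\le e^{c_0m}).
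\end{equation}
For $|t|\le1$ this holds for any $a_i\in[1,2]$, because $1-\cos x\ge x^2/3$ on $[-2,2]$. Draw the $a_i$ independently and uniformly from $[1,2]$. For $t\ge1$, we have $|E\cos a_it|\le2|\sin(t/2)|/t<0.96$. By Hoeffding's inequality, $m^{-1}\sum_i\cos a_it$ exceeds $0.97$ with probability at most $e^{-m/20000}$. This average is $2$-Lipschitz in $t$. For small $c_0$ and large $m$, a union bound over a grid of mesh $1/200$ in $[1,e^{c_0m}]$ shows that, with positive probability, it is at most $0.98$ on the whole interval. This proves \eqref{eq:cos}.

Let $Y'$ be an independent copy of $Y$. Then $|Ee^{\ii asY}|^2\le\exp\{-E[1-\cos(as(Y-Y'))]\}$. In the stated range of $s$, we have $|s(Y-Y')|\le e^{c_0m}$ and
\[
E\min\{1,s^2(Y-Y')^2\}\ge\delta^2E(Y-Y')^2=2\delta^2\operatorname{Var}Y.
\]
Multiply over $i$, apply \eqref{eq:cos}, and take square roots.
\end{proof}

\end{document}
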